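# Absence of poor local minima in matrix product states of gapped chains, uniformly in the system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product states (MPS) are easy to optimize in practice. Zhang, Zhu, Liu, Zhang and Xiang recently proposed that a large bond dimension $D$ overparametrizes them locally and so removes poor local minima. We prove this conclusion for gapped spin chains with a unique infinite-volume ground state and no flat band. Let each tensor carry a fixed, sufficiently large number of sites. Then every local minimum of the energy, and even every second-order critical point, has energy density within $CD^{-a}$ of that of the ground state. The constant $C$ does not depend on the length of the chain, and the exponent $a$ can be made as large as desired. The Hamiltonian may be frustrated, and its ground state need not be an MPS. The main step shows that, at such a point, the renormalized Hamiltonians keep half of the physical gap, however many truncations they contain. It follows that gradient flow on a sequential circuit with gates of constant size reaches a near-optimal energy density from almost every initialization.

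*Introduction.*—Extra parameters can remove the poor local minima of a nonconvex loss. This is well understood for low-rank matrix factorizations [1]. For quantum circuits, the known overparametrization thresholds are typically exponential in the number of qubits [2], and shallow circuits can be full of traps [3].

Matrix product states appear to be an exception. The density matrix renormalization group [4] succeeds from random initial states, at bond dimensions that do not grow with the chain length $N$. Zhang *et al.* [5] attributed this to an effective local overparametrization. They proved that the distribution of local minima does not depend on the orthogonality center. To conclude that these minima have low energy for a sum of terms, they assumed that each local minimum of the sum is a local minimum of every term. Whether the minima are good for an actual many-body Hamiltonian remained open.

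Other rigorous results do not decide the question. Gapped ground states have accurate MPS approximations [6,7], which specially designed algorithms find in polynomial time [8]. MPS energies have no barren plateaus [9], and alternating optimization converges locally [10]. The critical points have been counted in small systems [11]. Minimum-norm local minima are global when a tree network is fitted to an exactly representable target [12]. Some assumption on the Hamiltonian is expected, since finding MPS ground states is hard in general [13].

In this work, we bound the energy density of all local minima by a power of $1/D$, uniformly in $N$. The difficulty is that, at fixed $D$, even the best MPS generally contains an extensive number of excitations. It lies far above the gap and is nearly orthogonal to the ground state. The bond dimension could therefore be used up, over long distances, by entanglement that does nothing for the local energy. We show that the second-order optimality condition prevents this.

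*Basic setup.*—Consider $N$ sites of dimension $d$ and
$$H=\sum_{x=0}^{N}h_x,\qquad 0\le h_x\le1 .$$
For $1\le x<N$, the term $h_x$ is a fixed interaction $h$ acting on sites $x,x+1$. The terms $h_0$ and $h_N$ are fields on the two end sites. We make three assumptions.

* **(A1) Gap.** For the lengths $N$ considered, $H$ has a nondegenerate ground state $\Omega$, of energy $E_0$, and a gap at least $\gamma\in(0,1]$.
* **(A2) Unique vacuum.** The infinite chain has exactly one ground state $\omega$. Here a ground state is a state with $\omega(O^\dagger[H,O])\ge0$ for all local $O$ [14].
* **(A3) No flat band.** The Hamiltonian in the GNS representation of $\omega$ has no eigenvector other than the ground state.

Assumption (A3) says that no excitation of the infinite chain stays localized forever.

Divide the chain into $n$ consecutive blocks, each of length between $k$ and $2k$. The ansatz $\Psi(A)$ is an open-boundary MPS with one tensor $A_j$ per block. Its bond dimensions $D_j$ equal $D$. Near the ends they may be reduced, but not below the dimension of the smaller side of the cut. When $D$ is a power of $d$, this is the output of a sequential circuit whose gates act on at most $2k+\log_dD$ sites. The loss is
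$$\mathcal E(A)=\langle\Psi(A)|H|\Psi(A)\rangle/\langle\Psi(A)|\Psi(A)\rangle .$$

A *second-order critical point* is a point with $\Psi(A)\ne0$, zero gradient and positive semidefinite Hessian. Every local minimum is one, including the rank-deficient ones.

*Persistence of the gap.*—Let $\psi$ be the normalized state at such a point. Let $\Pi_j$ project onto the support of its reduced state on the blocks before $j$. The renormalized Hamiltonian $H^{[j]}$ is the compression of $H$ to the range of $\Pi_j$. It contains $j-1$ truncations, and its ground energy can exceed $E_0$ by an extensive amount.

**Theorem 1.** *Assume (A1)–(A3). For every sufficiently large $k$ there is $D_0$ with the following property. For all $N$, all $D\ge D_0$ and every second-order critical point, each $H^{[j]}$ has a nondegenerate ground state and a gap at least $\gamma/2$.*

*Proof sketch.*—Complete proofs are in the Supplemental Material. As long as the gap persists, an area law for the left side alone makes the last Schmidt coefficient small. The Hessian condition then makes the local contribution to the energy variance small.

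The gap can therefore close only slowly, and an excited level must survive inside it over a long stretch. We show that the amplitude of such a level in $\psi$ is of higher order than the truncation error. The level thus occupies a bond direction that is almost unused. By the Hessian condition, an almost unused direction forces the truncation error to be smaller still. The total error on the stretch is then too small to have moved the level. ∎

*Good local minima in MPS.*—Our main result follows.

**Theorem 2.** *Assume (A1)–(A3) and let $a>0$. For every sufficiently large $k$ there is a constant $C$ such that, for all $N$ and $D$, every second-order critical point satisfies*
$$\frac{\mathcal E(A)-E_0}{N}\le\frac{C}{D^{a}} .\tag{1}$$

*Proof sketch.*—Theorem 1 makes the variance per site $O(D^{-a})$. It remains to exclude approximate excited eigenstates. We cut an interval out of $\psi$ and sew it into $\Omega$. If the interval carries little variance, the result is an approximate eigenstate of $H$, so its excitation energy is near zero or at least about $\gamma$. By (A3), this energy cannot jump when the interval grows by one block. It therefore stays near zero. ∎

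**Corollary 3.** *The bound (1) holds at every local minimum of the energy on the set of these MPS. It also holds at every local minimum of the sequential circuit, for any orthogonality center. For Haar-almost every initialization, gradient flow on the gates converges to a point satisfying (1).*

For this ansatz, the local minimum distribution of Ref. [5] is therefore supported in $[E_0,E_0+CND^{-a}]$. Moreover, once $D\ge(CN/\gamma\varepsilon)^{1/a}$, every local minimum has fidelity at least $1-\varepsilon$ with $\Omega$.

*Examples.*—The transverse-field Ising chain with nonzero coupling satisfies (A1)–(A3) throughout its paramagnetic phase, where the excitations are free fermions with a nonconstant dispersion [15]. Both theorems also hold for all weak nearest-neighbor perturbations of a product Hamiltonian, with no need for translation invariance or (A3). In general, however, (A3) cannot be dropped. A classical chain with immobile bound pairs satisfies (A1) and (A2) and violates (1) for every $k$. The last two statements are proved in Sec. II F.

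*Discussion.*—For these chains, the bond dimension needed for a benign landscape is set by the accuracy per site and not by the system size. This is a rigorous form of the local overparametrization proposed in Ref. [5]. The block length comes partly from compactness arguments and is not explicit. We do not treat $k=1$ or gapless chains, and we do not bound the convergence time.

---

# Supplemental Material

## I. Preliminaries and basic setup

### A. Conventions and quoted results

We shift $H$ so that $E_0=0$. The cut $c$ lies between sites $c$ and $c+1$. For a pure or mixed state $y$ we write $\mathcal E(y)=\langle H\rangle_y$. Distances between density matrices are in trace norm.

Constants $C$ may change from line to line. They never depend on $N$, $D$ or the critical point. Outside Secs. I A–C and Lemma S5 they may depend on $k$.

We use four known results.

* **(F1)** At every cut, the weight of $\Omega$ beyond its $\chi$ largest Schmidt coefficients is at most $C\chi^{-1/C}$ [6, Eq. (28)].
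* **(F2)** If $O,O'$ act on a left and a right part of the chain at distance $m$, then $|\langle OO'\rangle_\Omega-\langle O\rangle_\Omega\langle O'\rangle_\Omega|\le C\|O\|\|O'\|e^{-m/C}$ [16, Theorem 4.1].
* **(F3)** Consider a chain with nearest-neighbor terms of norm at most one, arbitrary on-site terms and arbitrary local dimensions. An operator $X$ on the sites $\le x$, evolved for a time $|t|\le m/C$, is within $C\|X\|e^{-m/C}$ of an operator on the sites $\le x+m$ [16,17].
* **(F4)** Let $H'$ be a sum of $s$ consecutive nearest-neighbor terms on sites of dimension $d$ and two arbitrary operators, one on each side of these $s$ bonds. A polynomial in $H'$ of degree at most $s^2$ has operator Schmidt rank at most $(ds)^{Cs}$ across each of these bonds [7, Lemma 4.2].

The constants in (F1) and (F2) depend only on $d$ and $\gamma$.

### B. Sewing states along a cut

**Lemma S1.** *For $m<c<N-m$ there is a unitary $U_{c,m}$ on the sites $[c-m+1,c+m]$ such that*
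$$\|U_{c,m}\Omega-\Omega^-\otimes\Omega^+\|\le Ce^{-m/C},\tag{S1}$$
*where $\Omega^-,\Omega^+$ is the leading Schmidt pair of $U_{c,m}\Omega$ at the cut $c$.*

**Proof.** Let $Y$ consist of the sites $\le c-m$ and $Y'$ of the sites $>c+m$. Put $\chi=\lceil e^{m/C_1}\rceil\le d^m$ with $C_1$ large. Project $Y$ and $Y'$ onto their $\chi$ leading Schmidt vectors. By (F1) this changes $\Omega$ exponentially little.

Within the projected space, $\Omega_{YY'}-\Omega_Y\otimes\Omega_{Y'}$ has at most $\chi^4$ matrix elements, each bounded by (F2). So for $C_1$ large, $\Omega_{YY'}$ is exponentially close to a product of two states of rank at most $\chi$. Purify these in the two halves of the middle interval and apply Uhlmann's theorem. Finally, the leading Schmidt pair is the closest normalized product vector. ∎

Now take two copies of the chain, marked by superscripts. Let $F_c$ exchange the sites $\le c$ of the two copies. For a width $m_0$ chosen below, put $U=U_{c,m_0}$ and
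$$S_c=(U\otimes U)^\dagger F_c(U\otimes U),\qquad K_c=\langle\Omega|S_cH^{(2)}S_c|\Omega\rangle_2\ge0 .$$
The expectation is taken in the second copy only. The operator $K_c$ measures the excitation energy to the left of $c$. Operators with this role appear in Ref. [6], and dressed swaps of two copies in Ref. [18].

We write $y\star y'$ for the state of the second copy after $S_c$ acts on $y\otimes y'$. Explicitly,
$$y\star y'=U^\dagger\big[(UyU^\dagger)_{\le c}\otimes(Uy'U^\dagger)_{>c}\big]U .$$
It agrees with $y$ to the left of the support of $U$ and with $y'$ to the right.

Let $J_c=[c-m_0,c+m_0+1]$. A state is *quiet at $c$* if its marginal on $J_c$ is within $\eta$ of that of $\Omega$.

**Lemma S2.** *For every $\delta\in(0,1)$ there are $m_0$ and $\eta>0$ such that the following hold.*

*(a) The error in (S1) is at most $\delta/4$. Also $\|(S_c-1)\Omega\otimes\Omega\|\le\delta$ and $\|K_c\Omega\|\le\delta$.*

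*(b) $K_c$ acts trivially to the right of $J_c$, and $H-K_c$ acts trivially to its left. Moreover $\|K_{c'}-K_c\|\le C(|c'-c|+m_0)$.*

*(c) There are Hermitian $Z_c,Z_c'$ on the two copies of $J_c$ with*
$$\begin{aligned}S_cH^{(2)}S_c&=K_c^{(1)}+(H-K_c)^{(2)}+Z_c,\\ S_cH^{(1)}S_c&=(H-K_c)^{(1)}+K_c^{(2)}+Z'_c.\end{aligned}\tag{S2}$$
*In a product of two states quiet at $c$, both $\langle Z_c^2\rangle$ and $\langle Z_c'^2\rangle$ are at most $\delta^2$.*

**Proof.** We drop the index $c$. Write $H=H_<+H_J+H_>$, where $H_J$ contains the $2m_0+1$ terms that meet the support of $U$. Then
$$SH^{(2)}S=H_<^{(1)}+SH_J^{(2)}S+H_>^{(2)} .$$
So $K-H_<$ is a constant plus an operator on $J$ of norm at most $2m_0+1$. The constant cancels in $Z$, which is therefore supported on $J$ and has norm at most $Cm_0$. Exchanging the two copies gives $Z'$.

Let $\mathbf H=H^{(1)}+H^{(2)}$ and $\mathbf\Omega=\Omega\otimes\Omega$. By (S1), $(S-1)\mathbf\Omega$ is exponentially small in $m_0$. The operator $Y=S\mathbf HS-\mathbf H=Z+Z'$ is local, so
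$$\|\mathbf H^2S\mathbf\Omega\|=\|([\mathbf H,Y]+Y^2)\mathbf\Omega\|\le Cm_0^2 .$$
Hence $\|\mathbf HS\mathbf\Omega\|^2=\langle(S-1)\mathbf\Omega|\mathbf H^2S\mathbf\Omega\rangle$ is exponentially small. The same then holds for $H^{(2)}S\mathbf\Omega$, $K\Omega$ and $Z\mathbf\Omega$.

Taking $m_0$ large gives (a). It also gives the norm bound in (b), since $\|K\Omega\|\le\delta$ controls the constants. In a product of quiet states, $\langle Z^2\rangle\le\|Z\mathbf\Omega\|^2+2\eta\|Z\|^2$. Taking $\eta$ small gives (c). ∎

By the definition of $K_c$ and by (S2),
$$\mathcal E(y\star\Omega)=\langle K_c\rangle_y,\qquad\big|\mathcal E(y\star y')-\langle K_c\rangle_y-\langle H-K_c\rangle_{y'}\big|\le\delta .\tag{S3}$$
The first relation holds for all $y$, and the second for quiet $y,y'$.

Let $c<c'$ with $J_c\cap J_{c'}=\emptyset$. Then $S_c$ and $S_{c'}$ commute. Their product $T$ exchanges the sites between $J_c$ and $J_{c'}$ and acts trivially beyond these two intervals. Applying (S2) twice gives
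$$TH^{(2)}T=(K_{c'}-K_c)^{(1)}+(H-K_{c'}+K_c)^{(2)}+Z_c'+Z_{c'},$$
and the same identity with the copies exchanged. So if $\psi$ is quiet at both cuts,
$$\begin{aligned}\big\|\big(TH^{(2)}T-(K_{c'}-K_c)^{(1)}\big)\psi\otimes\Omega\big\|&\le4\delta,\\ \langle TH^{(1)}T\rangle_{\psi\otimes\Omega}&\le\mathcal E(\psi)-\langle K_{c'}-K_c\rangle_\psi+4\delta .\end{aligned}\tag{S4}$$

### C. Locally optimal states are quiet

**Lemma S3.** *For all $m$ and $\eta'>0$ there are $\ell$ and $\theta>0$ with the following property. Suppose $[c-\ell,c+\ell]$ lies in the chain and no channel on it lowers the energy of $y$ by more than $\theta$. Then $y$ is within $\eta'$ of $\omega$ on $[c-m,c+m+1]$.*

**Proof.** Otherwise there are counterexamples with $\ell\to\infty$ and $\theta\to0$. Center them at $c$ and take a weak-$*$ limit $\sigma\ne\omega$. No local channel lowers the energy of $\sigma$. Unitary channels give $\sigma([H,O])=0$ for all local $O$. Short Lindblad evolutions with jump operator $O$ then give $\sigma(O^\dagger[H,O])\ge0$. This contradicts (A2). ∎

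Fix $\delta=\gamma/1000$ and the corresponding $m_0,\eta$. Lemma S3 with $m=m_0$ and $\eta'=\eta/2$ gives $\ell_0>m_0$ and $\theta\le\delta$. Call $c$ *deep* in a block if $[c-\ell_0,c+\ell_0]$ lies in that block.

The lemma also applies to $\Omega$. So a state that no channel on a block improves by more than $\theta$ is quiet at all deep cuts of that block. We take $k$ large enough that the middle cut $c_j$ of block $j$ is deep, and abbreviate $K_{c_j}$ to $K_j$.

### D. Second-order critical points

From now on, $\psi$ is the normalized state at a second-order critical point. Put $E=\mathcal E(\psi)$ and $\Phi(w)=\langle w|H-E|w\rangle$. Then $A\mapsto\Phi(\Psi(A))$ also has zero gradient and positive semidefinite Hessian at this point.

Let $\mathcal H_j$ be the space of block $j$. Let $L_j$ and $R_j$ be the supports of $\psi$ on the blocks before and after $j$. Put
$$V_j=L_j\otimes\mathcal H_j\otimes R_j,\qquad V_{j,j+1}=L_j\otimes\mathcal H_j\otimes\mathcal H_{j+1}\otimes R_{j+1}.$$
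The map $A_j\mapsto\Psi(A)$ is linear and its range contains $V_j$. Hence *$\psi$ minimizes the energy on $V_j$*. In particular, $\psi$ is quiet at every deep cut.

Let $\Gamma_j$ be the projection of $(H-E)\psi$ onto $V_{j,j+1}$, and define
$$r_j=\|\Gamma_j\|,\qquad v(i,j)=\sum_{i\le l<j}r_l^2 .$$
The projectors $\Pi_j$ decrease with $j$. The difference $\Pi_l-\Pi_{l+1}$ annihilates $\psi$ and commutes with the terms inside the blocks after $l$. So $(\Pi_l-\Pi_{l+1})H\psi$ lies in $V_{l,l+1}$ and equals $(\Pi_l-\Pi_{l+1})\Gamma_l$. Since also $\Pi_n(H-E)\psi=0$,
$$\|(\Pi_i-\Pi_j)H\psi\|^2\le v(i,j),\qquad\|(H-E)\psi\|^2\le v(1,n).\tag{S5}$$
This is the two-site decomposition of the variance of Ref. [19].

We will need moment bounds that do not involve $N$. Suppose $(X+X'+B)y=0$, where $X,X'\ge0$ commute. Pairing with $X^{2p-1}y$ gives
$$\|X^py\|\le\|X^{p-1}By\|\le\sum_{i<p}\binom{p-1}{i}\|\mathrm{ad}_X^iB\|\,\|X^{p-1-i}y\|.\tag{S6}$$

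Fix $j<n$ and write $H=H_{\le j}+h+H_{>j}$, where $h$ joins blocks $j$ and $j+1$. Let $H^L$ be the compression of $H_{\le j}$ to $L_j\otimes\mathcal H_j$. Let $H^R$ be the compression of $H_{>j}$ to $\mathcal H_{j+1}\otimes R_{j+1}$. Shift both to have lowest eigenvalue zero.

Apply (S6) to the eigenvalue equation of $\psi$ on $V_j$, with $X=H^L$ and $\|B\|\le1$. For $k\ge60$, the first 51 nested commutators stay inside the block and are bounded. Do the same for $H^R$ on $V_{j+1}$. We obtain
$$\langle H^L\rangle_\psi,\ \langle H^R\rangle_\psi\le1,\qquad\|(1+H^L+H^R)^{51}\psi\|\le C .$$
Consequently, the compression of $H-E$ to $V_{j,j+1}$ is $H^L+H^R+h-\epsilon_j$ with $0\le\epsilon_j\le3$.

The next lemma says that an almost unused bond direction forces a small residual. It is a quantitative form of the rank-deficiency argument of Ref. [1].

**Lemma S4.** *Let $P$ be a projector on the blocks $\le j$, and let $y$ be a vector in the range of $\Pi_{j+1}$ with $Py\neq0$. For every $\Lambda\ge1$,*
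$$r_j\le C\Lambda^{-50}+C\Lambda\sqrt D\,\frac{\langle P\psi|1+H^R|P\psi\rangle^{1/2}\,\langle y|1+H^L|y\rangle^{1/2}}{\|Py\|}.\tag{S7}$$
*Moreover $r_j\le C\sqrt D\,\sigma^{1/4}$, where $\sigma\ge0$ is the $D$-th Schmidt coefficient of $\psi$ between blocks $j$ and $j+1$.*

**Proof.** Write $\psi=XY^T$, where $X$ and $Y$ map the bond space to the two sides. Take $u\in L_j\otimes\mathcal H_j$, $u'\in\mathcal H_{j+1}\otimes R_{j+1}$ and bond vectors $b,b'$. By varying $A_j$ and $A_{j+1}$ we can replace $X$ by $X+tub^T$ and $Y$ by $Y+tu'b'^T$. The state becomes
$$\psi+t\,(u\otimes Yb+Xb'\otimes u')+t^2(b^Tb')\,u\otimes u' .$$
The coefficient of $t^2$ in $\Phi$ is nonnegative. Average it over opposite phase rotations of $u$ and $u'$, which removes the cross term. Optimizing the remaining phase and the relative scale gives
$$|b^Tb'|^2\,|\langle u\otimes u'|\Gamma_j\rangle|^2\le\Phi(u\otimes Yb)\,\Phi(Xb'\otimes u').\tag{S8}$$

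For any left vector $g$ and any $z\in L_{j+1}$, we can arrange $Yb=\langle g|\psi\rangle$, $Xb'=z$ and $b^Tb'=\langle g|z\rangle$. Let $u,u'$ be unit vectors in the spectral subspaces $H^L\le\Lambda$ and $H^R\le\Lambda$. Sum (S8) over $g$ in an orthonormal basis of the range of $P$, and over the components $z$ of $y$ in a basis of the right side. This gives
$$\|Py\|^2|\langle u\otimes u'|\Gamma_j\rangle|^2\le(1+\Lambda)^2\langle P\psi|1+H^R|P\psi\rangle\langle y|1+H^L|y\rangle .$$
This bounds the operator norm of the low-energy part of the matrix $\Gamma_j$, whose rank is at most $d^{2k}D$. The rest of $\Gamma_j=(H^L+H^R+h-\epsilon_j)\psi$ has norm at most $C\Lambda^{-50}$, by the moment bounds and the bounds on the nested commutators of $h$. This proves (S7).

Suppose $\sigma>0$. Let $P$ project onto the last left Schmidt vector, and put $y=P\psi$. The vector $y$ is obtained from $\psi$ by a projector on either side. By Hölder's inequality, both expectations in (S7) are therefore at most $C\sigma^{3/2}$. Now take $\Lambda=\sigma^{-1/4}$.

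Suppose $\sigma=0$. If the Schmidt rank is below $D_j$, then $X$ or $Y$ has a kernel, and (S8) gives $\Gamma_j=0$. Otherwise $\psi$ has full support on one side. Then $V_{j,j+1}$ equals $V_j$ or $V_{j+1}$, and again $\Gamma_j=0$. ∎

## II. Theorems and proofs

### A. Small variance implies small energy

Let $\alpha_j=\langle K_j\rangle_\psi$. Let $e_j$ be the ground energy of $H^{[j]}$, let $\Omega_j$ be a ground state, and let $\Delta_j$ be the difference of its two lowest eigenvalues. By the min-max principle, every eigenvalue of $H^{[j]}$ is nondecreasing in $j$. Also $e_1=0$ and $e_n=E$.

Let $\bar e_j$ be the lowest energy among states supported in $R_j$ on the blocks after $j$. We claim that
$$e_j\le\alpha_j\le e_j+3\delta,\qquad\bar e_j\ge E-\alpha_j-\delta .\tag{S9}$$
Each inequality follows from (S3) by sewing at $c_j$, where all these minimizers are quiet.

* The state $\psi\star\Omega$ is supported in the range of $\Pi_j$. So $e_j\le\alpha_j$.
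* The state $\Omega_j\star\psi$ is supported in $V_j$. So $\alpha_j\le\langle K_j\rangle_{\Omega_j}+\delta$. Also $\mathcal E(\Omega\star\Omega_j)\ge0$ gives $\langle K_j\rangle_{\Omega_j}\le e_j+2\delta$.
* If $y$ attains $\bar e_j$, then $\psi\star y$ is supported in $V_j$. As $K_j\ge0$, we get $E\le\alpha_j+\bar e_j+\delta$.

The next lemma is the only place where (A3) enters.

**Lemma S5.** *There are $k_0$ and $g_0>0$ such that, for $k\ge k_0$, the condition $r_j\le g_0$ implies $\alpha_{j+1}-\alpha_j\le\gamma/2$.*

**Proof.** First let $c<c'$ be deep cuts of one block with $J_c\cap J_{c'}=\emptyset$. Then $T=S_cS_{c'}$ acts inside that block, so it cannot lower the energy of the first copy of $\psi\otimes\Omega$. By (S4) and the gap,
$$\langle K_{c'}-K_c\rangle_\psi\le4\delta,\qquad\|T(\psi\otimes\Omega)-Q_T\psi\otimes\Omega\|^2\le8\delta/\gamma .\tag{S10}$$
Here $Q_T=\langle\Omega|T|\Omega\rangle_2$ is a contraction on that block.

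If the lemma fails, there are counterexamples with $k\to\infty$ and $r_j\to0$. Center them at the boundary between blocks $j$ and $j+1$, and pass to a weak-$*$ limit $\sigma$ of the states $\psi$. By Lemma S3, $\Omega$ converges to $\omega$. For $O$ on these two blocks, $|\langle[H,O]\rangle_\psi|\le2\|O\|r_j$. So $\sigma$ is stationary.

We show that $\sigma$ is normal in the GNS representation of $\omega$. For any $\delta'>0$ and $k$ large, (S10) holds with $\delta'$ in place of $\delta$, after enlarging $m_0$ and $\ell_0$. Apply it to the outermost deep cuts of block $j$ and of block $j+1$, with swaps $T$ and $T'$. Since $Q_T$ commutes with $T'$, the vector $T'T(\psi\otimes\Omega)$ is within $C\sqrt{\delta'}$ of $Q_TQ_{T'}\psi\otimes\Omega$. Its second copy has the marginal of $\psi$ on the union of the two exchanged intervals. Hence $\sigma$ and $\omega$ are within $C\sqrt{\delta'}$ in norm outside a finite interval that depends only on $\delta'$.

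Average both states over a finite group of unitaries that depolarizes this interval. The two averages are within $C\sqrt{\delta'}$ in norm. Every functional splits into a part that is normal in the representation and a part disjoint from it [14]. Norms add across this splitting, and local unitaries preserve it. So the disjoint part of $\sigma$ has norm at most $C\sqrt{\delta'}$ for every $\delta'$, and it vanishes.

The unique ground state $\omega$ is pure, so its representation is irreducible. The density matrix of the stationary state $\sigma$ therefore commutes with the time evolution. It is thus a mixture of eigenvectors, and (A3) gives $\sigma=\omega$.

Finally, let $c$ and $c'$ be the deep cuts nearest to the boundary on its two sides, for the original $\delta$. By (S10),
$$\alpha_{j+1}-\alpha_j\le8\delta+\langle K_{c'}-K_c\rangle_\psi .$$
The last operator has fixed support and bounded norm, and its expectation in $\Omega$ is at most $2\delta$. So the right side is at most $10\delta+o(1)$, a contradiction. ∎

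Put $v_0=\min(\delta,g_0)^2$.

**Lemma S6.** *If $i\le j$ and $v(i,j)\le v_0$, then $e_j\le\alpha_j\le e_i+14\delta$.*

**Proof.** Let $M\ge0$ and $\hat K$ be the compressions of $H-E$ and $K_j$ to $V_j$, so that $M\psi=0$. The operators $S=S_{c_j}$, $Z$ and $Z'$ preserve $V_j\otimes V_j$, so (S2) can be compressed to this space. Since $M^{(1)}$ and $M^{(2)}$ commute and are nonnegative,
$$\|SM^{(1)}S\,\psi\otimes\psi\|\le\|S(M^{(1)}+M^{(2)})S\,\psi\otimes\psi\|=\|(Z+Z')\psi\otimes\psi\|\le2\delta .$$
By (S2) again, $\|(\hat K^{(2)}-\hat K^{(1)})\psi\otimes\psi\|\le3\delta$. Projecting the first copy onto $\psi$ gives $\|(\hat K-\alpha_j)\psi\|\le3\delta$.

By Lemma S2(b), the component of $K_j\psi$ outside $V_j$ is $(1-\Pi_j)K_j\psi=(1-\Pi_j)H\psi$. Therefore
$$\|(K_j-\alpha_j)\psi-(1-\Pi_j)H\psi\|\le3\delta .$$

Take $i<l\le j$ and subtract this relation at $i$ from the one at $l$. With $T=S_{c_i}S_{c_l}$, (S4) and (S5) give
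$$\big\|\big(TH^{(2)}T-(\alpha_l-\alpha_i)\big)\psi\otimes\Omega\big\|\le\sqrt{v(i,l)}+10\delta\le11\delta .$$
So $\alpha_l-\alpha_i$ is within $11\delta$ of $\{0\}\cup[\gamma,\infty)$. It vanishes at $l=i$, and by Lemma S5 it grows by at most $\gamma/2$ per step. Hence it never exceeds $11\delta$. Now use (S9). ∎

### B. An area law from a gap on one side

**Lemma S7.** *For every $a>0$ and all sufficiently large $k$, if $j<n$ and $\Delta_j\ge\gamma/2$, then $r_j\le CD^{-a}$.*

Nothing is assumed about the right side, so the compression $M$ of $H-E$ to $V_j$ may be gapless. The proof combines viable sets [8], Chebyshev filters [7] and an energy truncation in the spirit of Ref. [20]. Because $k$ is fixed, the filter must be iterated, so we build one that fixes $\psi$ exactly.

**Proof.** We work in $V_j$, at the cut $c=c_j$. By Lemma S4, it suffices to show that the Schmidt coefficients obey $\sigma_\chi(\psi)\le C\chi^{-b}$ for any prescribed $b\ge1$. Indeed, moving the cut to the end of the block multiplies ranks by at most $d^{2k}$.

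*Step 1: low-energy vectors.* Let $P_\theta$ be the spectral projector $M\le\theta$. A unit vector $y$ in its range is quiet at $c$, and $\psi\star y$ is supported in $V_j$. By (S3) and (S9),
$$\mathcal E(y\star\Omega)=\langle K_j\rangle_y\le\alpha_j+2\delta\le e_j+5\delta .$$
So $y\star\Omega$ has fidelity at least $0.99$ with $\Omega_j$.

Put $g=\langle\Omega^+|U\Omega_j\rangle$ and $Q=U^\dagger(|g\rangle\langle g|\otimes1)U$. The formula for $y\star\Omega$ and Lemma S2(a) give $\langle Q\rangle_y\ge1/2$. Thus $P_\theta QP_\theta\ge P_\theta/2$. The contraction $Q$ preserves $V_j$, and vectors in its range have Schmidt rank at most $d^{2m_0}$. Hence for every $u\in V_j$ there is $\zeta\in V_j$ with
$$P_\theta\zeta=P_\theta u,\qquad\|\zeta\|\le2\|u\|,\qquad\operatorname{rank}\zeta\le d^{2m_0}.\tag{S11}$$

*Step 2: the cost of an operator.* Put $q=1/(2b)$ and $|\varphi|_q=\sum_\chi\sigma_\chi(\varphi)^q$. This quantity is subadditive [21]. The *cost* of an operator is the largest factor by which it can increase $|\cdot|_q$.

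A product $X\otimes Y$ costs at most $(\|X\|\|Y\|)^q$. An operator $O$ of operator Schmidt rank $\rho$ costs at most $\rho\|O\|^q$. To see this, expand it in an Auerbach basis of the span of its left factors. Each of the $\rho$ resulting products has norm at most $\|O\|$.

For $x,y\ge0$ with $2^i\le x+1<2^{i+1}$, put $x_i=3\cdot2^{i-1}-1$. Then
$$\frac1{x+y+1}=\sum_{l\ge0}\frac{(x_i-x)^l}{(x_i+y+1)^{l+1}},$$
and the $l$-th term is a product bounded by $2^{-i}3^{-l}$. So if $X,X'\ge0$ act on the two sides, then $\kappa(X+X'+\kappa)^{-1}$ has a cost bounded in terms of $q$ alone, for every $\kappa>0$.

We can write $M=X+X'+B$, where $B$ has norm at most one and operator Schmidt rank at most $d^2$. For a large $\kappa=\kappa(q,d)\ge1$, the Neumann series then shows that
$$G=\kappa(M+\kappa)^{-1}$$
has a cost bounded in terms of $q$ and $d$.

*Step 3: energy truncation.* Let $\tau$ be large, let $k\ge\tau$, and put $s=\lceil\tau^{5/8}\rceil+3$. Remove from $M$ the terms on $s$ bonds centered at $c$. Shift the remaining left and right parts to have lowest eigenvalue zero, and call their sum $H_0$. Then $\|M-H_0\|\le s$.

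Let $P_0$ project both parts onto energies at most $\tau$. Let $P_<$ be the spectral projector $M\le\tau/2$, and let $P_>$ be the spectral projector $H_0>\tau$.

Define $X_0=1$ and $X_{l+1}=H_0X_l-X_lM=[H_0,X_l]-X_l(M-H_0)$. For $l\le\tau/40$, the operator $X_l$ is supported within $l$ sites of the removed bonds. Hence
$$\|X_{l+1}\|\le(4l+4+s)\|X_l\|\le(\tau/4)\|X_l\| .$$
On the other hand, $\|P_>X_{l+1}P_<\|\ge(\tau/2)\|P_>X_lP_<\|$. Since $1-P_0\le P_>$, we conclude that
$$\|(1-P_0)P_<\|\le\epsilon:=2^{-\lfloor\tau/40\rfloor}.$$

Let $\tilde M$ be the compression of $M$ to the range of $P_0$. Then $0\le\tilde M\le3\tau$. Since $P_0$ commutes with $H_0$,
$$\|(\tilde MP_0-P_0M)P_<\|\le s\epsilon .$$

*Step 4: the filter.* Let $\pi$ be the rescaled Chebyshev polynomial of degree $\lceil\tau^{5/4}\rceil$ for the interval $[\theta,3\tau]$, normalized by $\pi(0)=1$. It satisfies $|\pi|\le1$ on $[0,3\tau]$ and $|\pi|\le2e^{-\sqrt\theta\,\tau^{3/4}}$ on $[\theta,3\tau]$. Put $\tilde\pi(x)=(1-\pi(x))/x$ and $p=\lceil\tau^{2/3}\rceil$, and define
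$$W=\big(1-\tilde\pi(\tilde M)P_0M\big)G^p .$$
Clearly $W\psi=\psi$.

By Markov's inequality for polynomials, $|\tilde\pi|\le\tau^3$ on $[0,3\tau]$. By (F4), applied to the $s-2$ inner bonds, $\tilde\pi(\tilde M)P_0$ has operator Schmidt rank at most $e^p$ for large $\tau$. Also $MG=\kappa(1-G)$. So $W$ costs at most $e^{C_qp}$, where $C_q\ge1$ depends only on $q$ and $d$.

Expand $\tilde\pi$ in Chebyshev polynomials on $[0,3\tau]$. The three-term recurrence shows that the polynomial of degree $l$ amplifies an intertwining error by a factor $O(l^2)$. Hence
$$\|(\tilde\pi(\tilde M)P_0-\tilde\pi(M))P_<\|\le\mathrm{poly}(\tau)\,\epsilon .$$
So $WP_<$ equals $\pi(M)G^pP_<$ up to an error $\mathrm{poly}(\tau)\,\epsilon$. Moreover $\|W(1-P_<)\|\le\mathrm{poly}(\tau)(2\kappa/\tau)^{p-1}$. For large $\tau$ these bounds give
$$\|W(1-P_\theta)\|\le\tfrac13\tau^{-p/2}.$$

*Step 5: iteration.* Let $\varphi_0=0$. Given $\varphi_t$, choose $\zeta_t$ by (S11) for $u=\psi-\varphi_t$, and put $\varphi_{t+1}=W(\varphi_t+\zeta_t)$. Then $\psi-\varphi_{t+1}=W(1-P_\theta)(u-\zeta_t)$. By induction,
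$$\|\psi-\varphi_t\|\le\tau^{-pt/2},\qquad|\varphi_t|_q\le Ce^{C_qpt}.$$
Therefore $\sigma_\chi(\psi)\le(Ce^{C_qpt}/\chi)^{1/q}+\tau^{-pt/2}$. Choose $t=\lfloor\ln\chi/(2C_qp)\rfloor$. Both terms are at most $C\chi^{-b}$, provided $\ln\tau\ge4bC_q$. ∎

### C. Levels inside the gap

Let $x_j$ be the first site of block $j$. A quantity is *negligible* if it is at most $C_bm^{-b}$ for every $b$, with $C_b$ independent of $N$, $D$ and $\psi$.

**Lemma S8.** *The operator $H^{[j]}$ has at most $C_1D$ eigenvalues below $e_j+0.9\gamma$, for a constant $C_1$. Let $\varphi$ be a unit eigenvector with eigenvalue at most $e_j+0.8\gamma$, and let $x_j+2m\le c<N-m$. Then $U_{c,m}\varphi$ is at negligible distance from a vector of the form $f\otimes\Omega^+$.*

**Proof.** Let $P_B$ be the spectral projector of $H^{[j]}$ below $e_j+0.9\gamma$. For $k$ large, block $j$ contains $\lceil1/\theta\rceil$ intervals $[z-\ell_0,z+\ell_0]$ such that no term of $H$ meets two of them. Channels on these intervals change the energy additively and preserve the range of $\Pi_j$. So for any unit vector $y$ in the range of $P_B$, one of the intervals allows no gain above $\theta$. Then $y$ is quiet at its center $z$.

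Since $\langle K_z\rangle_y=\mathcal E(y\star\Omega)\ge e_j$, (S3) gives $\mathcal E(\Omega\star y)\le0.9\gamma+2\delta$. By the gap and Lemma S2(a), it follows that $\langle Q_z\rangle_y\ge1/20$, where
$$Q_z=U_{z,m_0}^\dagger(1\otimes|\Omega^+\rangle\langle\Omega^+|)U_{z,m_0}.$$
Hence $P_B(\sum_zQ_z)P_B\ge P_B/20$. On the range of $\Pi_j$, each $Q_z$ has rank at most $d^{2k}D$. This proves the first claim.

It also shows that $\varphi=P_B\sum_zQ_zy$ for some $y$ in the range of $P_B$ with $\|y\|\le20$. Each $Q_zy$ has the form $U^\dagger(g\otimes\Omega^+)$ with $U=U_{z,m_0}$. This vector equals $U^\dagger|g\rangle\langle\Omega^-|U\Omega$ divided by the leading Schmidt coefficient of $U\Omega$, which is at least $1/2$. So $\varphi=P_BX\Omega$, where $X=\Pi_jX$ acts on the blocks $\le j$ and $\|X\|\le C$.

Choose a smooth compactly supported $F$ that equals $1$ on $[0,0.8\gamma]$ and $0$ on $[0.9\gamma,\infty)$. Then
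$$\varphi=F(H^{[j]}-e_j)X\Omega=\int\hat F(t)\,e^{it(H^{[j]}-e_j)}Xe^{-itH}\Omega\,dt .$$
Regard $H^{[j]}\oplus H$ as a single chain. Its first site is the direct sum of $L_j$ and the full space of the blocks before $j$. The integrand contains the time evolution of $X$ in this chain.

By (F3) and the rapid decay of $\hat F$, the vector $\varphi$ is at negligible distance from $X'\Omega$, where $\|X'\|\le C$ and $X'$ acts on the sites $\le c-m$. This $X'$ commutes with $U_{c,m}$, so (S1) completes the proof. ∎

### D. Persistence of the gap: Proof of Theorem 1

Take $k$ large enough for Lemma S7 with $a=21$. For large $D$, the condition $\Delta_j\ge\gamma/2$ then implies $r_j\le r_*:=D^{-20}$.

*Step 1: a stretch with a level inside the gap.* Suppose that $j_1+1$ is the first index whose gap is below $\gamma/2$. Let $j_0$ be the smallest index with $v(j_0,j_1+1)\le v_0$, and put $I=[j_0,j_1]$. The second eigenvalue is nondecreasing, so Lemma S6 gives
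$$\gamma/2\le\Delta_i\le\gamma/2+14\delta\le0.6\gamma\qquad(i\in I).$$
Since $\Delta_1\ge\gamma$, we have $j_0>1$. The minimality of $j_0$ then gives
$$\sum_{l\in I}r_l^2\ge v_0-r_*^2 .\tag{S12}$$
We will contradict this by showing that
$$\#\{l\in I:r_l\ge t\}\le CD\,t^{-1.8}\qquad(0<t\le r_*).\tag{S13}$$
Indeed, integrating (S13) against $2t\,dt$ bounds the sum in (S12) by $CDr_*^{0.2}=CD^{-3}$.

*Step 2: the level survives most truncations.* Define
$$\Theta_i=\operatorname{Tr}(e_i+0.8\gamma-H^{[i]})_+,\qquad\nu(i,j)=\Theta_i-\Theta_j+C_1D(e_j-e_i).$$
Take $i\in I$ and $j>i$, and put $\lambda=e_i+0.8\gamma$. Let $\varphi$ be a second eigenvector of $H^{[i]}$. Let $P'\le\Pi_j$ be the spectral projector of $H^{[j]}$ below $\lambda$. By Lemma S8,
$$\begin{aligned}\Theta_j-C_1D(e_j-e_i)&\le\operatorname{Tr}P'(\lambda-H^{[i]})\\&\le\operatorname{Tr}P'(\lambda-H^{[i]})_+\le\Theta_i-0.2\gamma\|(1-P')\varphi\|^2 .\end{aligned}$$
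Thus $\nu(i,j)\ge0.2\gamma\|(1-P')\varphi\|^2$. In particular $\nu$ is nonnegative. It is additive over adjacent intervals, and $\nu(j_0,j_1+1)\le CD$.

Fix $t\le r_*$ and put $\ell=\lceil t^{-1/2}\rceil$. Call $l\in I$ *regular* if $i=l-\ell$ lies in $I$ and
$$v(i,l+1)\le t^{1.3},\qquad\nu(i,l+1)\le t^{1.3}.$$
Each step $j\to j+1$ lies in at most $\ell+1$ of these intervals. So at most $CDt^{-1.8}$ indices are not regular. It remains to prove that $r_l<t$ for regular $l$.

Fix such an $l$, and take $\varphi$ and $P'$ as above with $j=l+1$. Then
$$\|(1-\Pi_b)\varphi\|\le\|(1-P')\varphi\|\le Ct^{0.65}\qquad(b\le l+1).\tag{S14}$$

*Step 3: projectors that detect the level.* We now work in the range of $\Pi_i$ and write $\hat H=H^{[i]}$. Put $m=\lceil t^{-0.01}\rceil$. For large $D$, every negligible quantity below is at most $t^{10}$.

Consider the cuts $z_p=x_i+4mp$ for $1\le p\le p_*=\lfloor\ell/4m\rfloor$. Their $m$-neighborhoods lie before block $l$. Let $U_p=U_{z_p,m}$, let $f_p$ be the normalization of $\langle\Omega^+|U_p\varphi\rangle$, and put
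$$P_p=U_p^\dagger(|f_p\rangle\langle f_p|\otimes1)U_p .$$
By Lemma S8, $(1-P_p)\varphi$ is negligible. For $X$ acting on the sites $\le z_p-m$, the same lemma gives
$$\|XP_p\|=\|Xf_p\|\le\|X\varphi\|+\|X\|\cdot\text{negligible}.\tag{S15}$$
In particular, $(1-P_{p-1})P_p$ is negligible.

We next bound commutators. Let $e'$ be the eigenvalue of $\varphi$. Write $\hat H-e'=X+X'+B$, where $X$ and $X'$ collect the terms to the left and right of the support of $U_p$, shifted to have lowest eigenvalue zero. Then $\|B\|$ and $\|[\hat H,B]\|$ are at most $Cm$.

By (S6), $\|X^u\varphi\|\le Cm^u$ for $u=1,2$, and the same bounds follow for $f_p$. Since $P_p$ commutes with $X'$,
$$\|[\hat H,P_p]\|\le Cm,\qquad\|[\hat H,[\hat H,P_p]]\|\le Cm^2 .$$
These bounds have two consequences.

* The number $\|[\hat H,P_{p-1}]\varphi\|^2=\langle(P_{p-1}-1)\varphi|(\hat H-e')^2P_{p-1}\varphi\rangle$ is negligible. By (S15), so is $[\hat H,P_{p-1}]P_p$.
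* Landau's inequality $\|[\hat H,O]\|^2\le4\|O\|\,\|[\hat H,[\hat H,O]]\|$ shows that $[\hat H,(1-P_{p-1})P_p]$ is negligible.

The sum of these two operators is $(1-P_{p-1})[\hat H,P_p]$, which is therefore negligible.

*Step 4: two estimates of one energy.* Put
$$\zeta_p=P_p\psi,\qquad w_p=\|\zeta_p\|^2,\qquad d_p=\|\zeta_p-\zeta_{p+1}\| .$$
Then $d_p^2=w_p-w_{p+1}$ up to a negligible error. Let $b'$ and $b$ be the blocks containing $z_p-m$ and $z_p+m$, and put $v_p=v(b',b)$. Note that $\sum_{p=1}^{p_*}v_p\le t^{1.3}$. We claim that, for $1<p<p_*$,
$$\frac\gamma4w_p\le\Phi(\zeta_p)\le C\sqrt{w_p}\,\big(m\,d_{p-1}+t^{1.3}\big)+d_p\sqrt{v_p}+t^{10}.\tag{S16}$$

For the upper bound, write
$$\Phi(\zeta_p)=\langle\zeta_p|H-E|\psi\rangle-\big\langle[\hat H,P_p]\zeta_p\,\big|\,\psi-\zeta_p\big\rangle .$$
By Step 3, the vector $\psi$ in the last term may be replaced by $\zeta_{p-1}$, at a negligible error. The resulting term is at most $Cm\sqrt{w_p}\,d_{p-1}$.

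In the first term, $\Pi_b\zeta_p$ lies in $V_b$ and contributes nothing. What remains is
$$\langle\zeta_p|(\Pi_i-\Pi_{b'})H\psi\rangle+\langle\zeta_p|(\Pi_{b'}-\Pi_b)H\psi\rangle .$$
By (S14) and (S15),
$$\|(1-\Pi_{b'})\zeta_p\|\le Ct^{0.65}\sqrt{w_p},\qquad\|(1-\Pi_b)\zeta_p\|\le Ct^{0.65}\sqrt{w_{p+1}}+d_p .$$
Together with (S5), this gives the upper bound.

For the lower bound, assume $w_p>0$ and put $y=\zeta_p/\sqrt{w_p}$. On the sites $\le z_p-m$, its marginal is exactly that of $f_p$, and so is negligibly close to that of $\varphi$. We sew at $c=z_p-2m$, with the fixed width $m_0$.

By Lemma S8, $\varphi$ is negligibly close to $O\Omega$, where
$$O=U_{p-1}^\dagger|f_{p-1}\rangle\langle\Omega^-|U_{p-1}$$
is a contraction acting to the left of $J_c$. The same lemma shows that the marginal of $\varphi$ on $J_c$ is negligibly close to that of $\Omega$. So $y$ is quiet at $c$.

Furthermore, $S_c(O\Omega\otimes\Omega)=O^{(2)}S_c(\Omega\otimes\Omega)$ is within $\delta$ of $\Omega\otimes O\Omega$. As $\varphi\perp\Omega_i$, the fidelity of $y\star\Omega$ with $\Omega_i$ is therefore at most $\delta$. The state $y\star\Omega$ is supported in the range of $\Pi_i$, so
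$$\langle K_c\rangle_y\ge e_i+\gamma/2-\delta .$$
The state $\Omega\star y$ is supported in $R_l$ on the blocks after $l$. By (S3) and (S9),
$$\langle H-K_c\rangle_y\ge\bar e_l-2\delta\ge E-\alpha_l-3\delta .$$
Adding these and using Lemma S6 gives $\Phi(y)\ge\gamma/2-18\delta\ge\gamma/4$. This proves (S16).

*Step 5: choice of the cut.* Put $\hat w_p=w_p+t^3$. Up to negligible errors, $\ln\hat w_p$ is nonincreasing in $p$, and its total decrease is at most $C\ln(1/t)$. Since $p_*\ge t^{-0.49}/C$, averaging gives an index $1<p<p_*$ with
$$d_{p-1}^2+d_p^2\le t^{0.48}\hat w_p,\qquad v_p\le t^{1.78}.$$
For this index, the right side of (S16) is at most $Ct^{0.23}\hat w_p+Ct^{1.13}\sqrt{\hat w_p}$. Comparing with the left side gives
$$w_p+\Phi(\zeta_p)\le Ct^{2.26}.\tag{S17}$$

*Step 6: the unused direction.* Apply (S7) at $j=l$, with $P=P_p$ and $y=P'\varphi$. By (S14), $\|Py\|\ge1/2$.

It remains to bound the two energies in (S7). For $b\le l$, let $\mu_b$ be the minimum energy of $H_{\le l}$ on the range of $\Pi_b$. Let $\mu$ be the lowest eigenvalue of $H_{>l}$. Then
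$$\mu_b+\mu\le e_b\le\mu_b+\mu+1 .$$
The normalized energy of $y$ is at most $e_l+1$, so $\langle y|H^L|y\rangle\le2$. Also $\mu_l-\mu_i\le2$ and $\epsilon_l\le3$, so
$$\langle\zeta_p|H^R|\zeta_p\rangle\le\Phi(\zeta_p)+5w_p .$$

Take $\Lambda=t^{-0.03}$, and note that $\sqrt D\le t^{-1/40}$. By (S7) and (S17),
$$r_l\le Ct^{1.5}+C\sqrt D\,t^{1.1}\le Ct^{1.07}<t$$
for large $D$. This proves (S13), and with it Theorem 1. ∎

### E. Good local minima: Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Since $E\le N+1$, we may assume that $D$ is large. By Theorem 1 and Lemma S7, $r_j^2\le CD^{-a}\le v_0/2$ for all $j<n$. Put $v=v(1,n)\le CND^{-a}$.

Suppose $v>v_0$. Cut the index range greedily into at most $1+2v/v_0$ stretches, each with $v(i,j)\le v_0$. By Lemma S6,
$$E=e_n-e_1\le14\delta\,(1+2v/v_0)\le Cv .$$

Suppose $v\le v_0$. Then $E\le14\delta\le\gamma/2$. Since $H^2\ge\gamma H$, (S5) gives $v\ge E(\gamma-E)$, so $E\le2v/\gamma$.

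In both cases $E\le CND^{-a}$. ∎

**Proof of Corollary 3.** By continuity, any representation of a local minimum on the set of MPS is a local minimum of $\mathcal E(A)$.

A sequential circuit produces a normalized central tensor and isometric tensors on its two sides. Arbitrary nearby tensors can be brought back to this form by successive polar decompositions toward the center. The result depends smoothly on the tensors, because isometries have full rank. The new isometries can be completed smoothly to gates near the original ones. So $\mathcal E(A)$ factors locally through the circuit energy by a smooth map. A second-order critical point of the circuit is therefore one of $\mathcal E(A)$.

The circuit energy is real analytic on a compact product of unitary groups. Each trajectory of its gradient flow therefore converges to a critical point [22]. The time-one map of the flow is a diffeomorphism, and a critical point with a negative Hessian eigenvalue is an unstable fixed point of it. The initial points attracted to such fixed points form a null set [23]. Theorem 2 applies to all other limits. ∎

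### F. Examples

*Weakly coupled chains.* Let $n_x=1-|0\rangle\langle0|$ on site $x$, and let
$$H=\tfrac12\sum_xn_x+\lambda\sum_xg_x ,$$
with arbitrary nearest-neighbor terms $0\le g_x\le1$. For small $\lambda>0$, (A1) holds with $\gamma=1/4$ [24]. This fixes $\delta$, $m_0$ and $\eta$ in terms of $d$.

Translation invariance, (A2) and (A3) were used only to obtain the quietness statement of Sec. I C and Lemma S5. Both can be checked directly.

If resetting site $x$ to $|0\rangle$ gains at most $\theta$, then $\langle n_x\rangle\le2\theta+4\lambda$. For small $\theta$ and $\lambda$, a state with this property on a fixed interval is close to $|0\cdots0\rangle$ there, and so is $\Omega$. This gives quietness with $\ell_0=m_0+1$. It also bounds $\langle K_{c'}-K_c\rangle_\psi$, in the last step of Lemma S5, by $2\delta+C\sqrt\lambda$. Both theorems therefore hold for all $\lambda\le\lambda_0(d)$.

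*A flat band.* Take a classical chain with three states $0,\mathrm L,\mathrm R$. Each nonzero site costs energy $1$. A bond costs energy $3$ if exactly one of the following holds: its left site is $\mathrm L$, or its right site is $\mathrm R$.

After rescaling, (A1) holds, with the all-zero ground state. Assumption (A2) holds as well. Indeed, one can erase an interval, keeping only an $\mathrm R$ at its left end or an $\mathrm L$ at its right end, without adding any bond cost.

Place a pair $\mathrm{LR}$ across every block boundary and $0$ elsewhere. Pad the tensors of this product state with zeros to any bond dimension $D$. The state is an eigenstate, so the gradient vanishes and the Hessian is twice $\Phi$ of the first-order variation. That variation is a superposition of configurations that differ from the given one within a single block. None of them has lower energy.

This is therefore a second-order critical point with excitation energy $2(n-1)$ before rescaling, for every $k\ge2$ and every $D$. Hence Theorem 2 fails without (A3).
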